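# The Autoregressive Order Governs the Complexity of Switched System Identification with Designed Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a Switched AutoRegressive eXogenous (SARX) system can be identified efficiently, without an initial estimate, if the input may be designed. The hidden switching sequence and the bounded noise are arbitrary and may be chosen with knowledge of the input. We construct a bounded periodic input and an algorithm that, for each fixed autoregressive order, runs in time polynomial in both the number of subsystems and the exogenous order. With no excitation assumption, it fits the data to within a polynomial multiple of the noise bound. Under an excitation condition, which is automatic for switched FIR systems, its estimates converge globally and geometrically to such a multiple. The main tool is a linear code over the reals that is efficiently list decodable from polynomially small agreement, with noise amplification independent of the dimension. We also prove two converses under the Learning With Errors assumption: (i) a white noise input makes the problem hard even with no autoregressive part, and (ii) when the autoregressive order grows, the problem is hard for every open-loop or closed-loop input, even for stable noise-free systems.

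## 1 Introduction

A SARX system produces each output with one of $m$ linear subsystems and does not reveal which one. Known parameters would make it easy to assign the samples, and known assignments would make it easy to estimate the parameters. Practical algorithms alternate between these two tasks, so their outcome depends on where they start.

Du, Ozay and Balzano [10] analyzed such an algorithm and proved local convergence. They asked whether convergence can be guaranteed without good initialization, and whether a designed input can speed up learning. We treat the two questions together and ask when some input makes global identification possible in polynomial time.

### 1.1 Prior Work

The algebraic method [31] and its recursive version [30] need no initialization, but they estimate about $\binom{n+m}{m}$ coefficients for a system of order $n$. Switching regression on arbitrary data is NP-hard, and it is polynomial when $n$ and $m$ are fixed [17]. Two-step online algorithms appear in [3, 13, 10]. Global convergence has been shown for two-component mixed regression [18] and for a randomized Kaczmarz method on noise-free data [12]. Excitation conditions for switched systems are studied in [20], and universal inputs for non-switched systems in [26].

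For independent Gaussian regressors with labels independent of them, Cao, Qi and Wang [7] recently obtained an algorithm polynomial in both $n$ and $m$. Randomly drawn labels are also assumed in work on designed regressors such as [32]. List-decodable regression [16, 21] allows arbitrary outliers but takes time $n^{\mathrm{poly}(m)}$, and there is a statistical query lower bound of this form for Gaussian regressors [8].

With neither noise nor an autoregressive part, a designed input reduces the problem to algebraic list decoding [2, 28]. We do not claim that case as new. We know of no earlier method that is polynomial in both $m$ and the exogenous order under arbitrary switching and inverse-polynomial noise.

Our proof uses several known ideas. The last decoding step is $\ell_1$ decoding [11]. Decoding a direct product by fixing part of a tuple comes from [14], and our analysis of it uses the entropy chain rule as in [22]. Sparse direct products are decoded in [9], and [15] decodes by replacing sparse data with a dense approximation. We obtain such an approximation from the minimax argument of [24] and the max-norm bound of [27]. The greedy fitting step follows the bounded-error approach of [4]. The lower bounds use the parallel-hyperplane view of Learning With Errors [6] and digit decomposition as in [5].

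### 1.2 Contributions and Outline

Our main contribution is a pair of upper and lower bounds that single out the autoregressive order $n_a$ as the source of difficulty. One input serves all systems and all switching sequences, and only $n_a$ appears in the exponent of the running time (Theorems 12 and 13). Under a standard cryptographic assumption, white noise cannot replace this input (Theorem 15), and no input makes the time polynomial in $n_a$ (Theorem 16).

The new tool is a recursive real code (Theorem 10). Each level of its decoder raises the fraction of correct data from $q$ to $q^{1/4}$. The level costs a factor $\mathrm{poly}(1/q)$ in length, accuracy and success probability, so the exponents form a geometric series and the total cost is polynomial.

Section 2 formulates the problem, and Section 3 explains why familiar inputs fail. Section 4 gives the algorithm, Section 5 the results, and Section 6 extensions and limitations.

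## 2 Problem Formulation

### 2.1 SARX System

We consider

$$y_t=\sum_{j=1}^{n_a}a_j(z_t)y_{t-j}+\sum_{j=1}^{n_c}c_j(z_t)u_{t-j}+n_t=\mathbf w_{z_t}^\top\boldsymbol\phi_t+n_t, \tag{1}$$

where $z_t\in[m]$ is hidden. We write $\mathbf w_i=[\mathbf a_i;\mathbf c_i]$, $\boldsymbol\phi_t=[\boldsymbol\phi_{y,t};\boldsymbol\phi_{u,t}]$ and $n=n_a+n_c$. The case $n_a=0$ is a switched finite impulse response (FIR) system.

The data are $T$ consecutive pairs $(\boldsymbol\phi_t,y_t)$, and $\phi_{\max}\ge1$ bounds $\|\boldsymbol\phi_t\|$ on them. The samples that $\mathbf w$ *fits within* $\eta$ are

$$S_\eta(\mathbf w)=\{t:|y_t-\mathbf w^\top\boldsymbol\phi_t|\le\eta\}.$$

Unmarked norms are Euclidean. The letter $C$ denotes a large absolute constant that may change between occurrences. Data are rational, and running times include a polynomial in their bit length.

### 2.2 Assumptions

**Assumption 1.** The numbers $n_a,n_c,m$ and a bound $R\ge\max_i\|\mathbf w_i\|$ are known.

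**Assumption 2.** $|n_t|\le n_{\max}$ for a known $n_{\max}$.

The next two assumptions are needed only to return exactly one estimate per subsystem.

**Assumption 3.** Every subsystem is active at least $\pi T$ times, for a known $\pi>0$.

**Assumption 4.** For $p=\pi/(2m)$ and a known $\sigma>0$, every set $S$ of at least $pT$ times satisfies $\max_{t\in S}|\mathbf v^\top\boldsymbol\phi_t|\ge\sigma\|\mathbf v\|$ for all $\mathbf v\in\mathbb R^n$.

Assumption 4 is the counterpart of the subset excitation condition in [10], imposed only on large subsets. There is no dwell time or independence assumption.

### 2.3 Goal

We design an input with $|u_t|\le1$ for two tasks. In *fitting*, we seek a few parameter vectors that together fit almost all samples. In *identification*, we seek each $\mathbf w_i$, and $z_t$ at every time when the subsystems' predictions are well separated.

## 3 Drawbacks of Existing Inputs

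The difficulty already appears for $n_a=0$. Suppose we apply an impulse every $n_c$ steps, and subsystem 1 is active only directly after each impulse. It then generates a fraction $1/n_c$ of the data, yet we see only its first coefficient. To rule this out, every large set of times must be informative.

White noise has this property, but it gives no way to tell which samples belong together. Theorem 15 shows that this is a computational obstruction.

Exponential input segments do link the samples, because the outputs become values of $m$ polynomials. Decoding them as in [28] requires interpolation and factorization in growing degree, and we know no polynomial bound on the resulting noise amplification.

Our input links the samples through many subspaces of constant dimension. In each of them, exhaustive search is both polynomial and numerically stable. The remaining work is to combine the local answers when most of them are wrong.

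## 4 Our Algorithm

Algorithm 1 lists all models that fit many samples, prunes the list, and repeats with a smaller tolerance.

> **Algorithm 1: Main Algorithm**
>
> 1. Set $p=\pi/(2m)$, $\Gamma=C\sqrt{n_c}/p^3$ and $\Lambda=2\Gamma/\sigma$. Apply the input of Section 4.1 and record $T$ consecutive samples.
> 2. Set $\eta_0=\max(R\phi_{\max},n_{\max})$ and $\mathcal G=\{\mathbf 0\}\subset\mathbb R^{n_a}$.
> 3. For $k=0,1,\dots$:
>    - Compute $\mathrm{Candidates}(\mathcal G,\eta_k)$ and keep each $\widehat{\mathbf w}$ with $|S_{\Gamma\eta_k}(\widehat{\mathbf w})|\ge\pi T$.
>    - Let $\mathcal W_k$ be a maximal subset of the kept vectors with pairwise distances above $2\Lambda\eta_k$.
>    - Set $\eta_{k+1}=\max(\eta_k/2,n_{\max})$. Take the balls of radius $3\Lambda\eta_k$ around the autoregressive parts of $\mathcal W_k$, and let $\mathcal G$ consist of cubic grids that cover them to distance $\eta_{k+1}/\phi_{\max}$.
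> 4. Assign each sample to the current estimate with the smallest residual.

### 4.1 Designing the Input

A *design* is a finite indexed family $X=(\mathbf x_\alpha)_{\alpha\in A}$ in $[-1,1]^d$. Fix $r=2048$. For $0<q<24/25$, put

$$B=\lceil13/q^2\rceil,\qquad L=\lceil32r/q^2\rceil,\qquad \epsilon_0=\frac{q^2}{64r},\qquad D=\lceil400L^{2r}/\epsilon_0^2\rceil .$$

The *$q$-lift* $X^+$ of $X$ is built as follows. Let $H_1=A$. For $j<r$, let $H_{j+1}$ consist of $D|H_j|$ independent uniform draws from $H_j\times A$, kept with multiplicity. Each $h\in H_j$ determines a tuple $(\alpha_1(h),\dots,\alpha_j(h))\in A^j$. With $G=\{1/B,2/B,\dots,1\}^r$, set

$$\mathbf x^+_{(h,\mathbf s)}=\frac1r\sum_{j=1}^r s_j\,\mathbf x_{\alpha_j(h)},\qquad (h,\mathbf s)\in H_r\times G. \tag{2}$$

The *design for agreement* $p\le1/2$ is an iterated lift. Let $K$ be the least integer with $p^{4^{-K}}\ge24/25$, and put $q_\ell=p^{4^{\ell-K}}$ for $0\le\ell\le K$. Let $X_0$ consist of $N_0$ independent uniform vectors in $\{\pm1\}^d$, and let $X_\ell$ be the $q_\ell$-lift of $X_{\ell-1}$. The design is $X_K$.

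To form the input with parameter $p$, take $d=\lceil2n_c/p\rceil$ and the design $X$ for agreement $p/2$. Concatenate its vectors in any order and repeat periodically. The period is $T=d|X|$.

In any window of $T$ times, each time $t$ corresponds to a unique pair $(\alpha,\iota)$ such that $u_{t-1}$ is entry $\iota$ of $\mathbf x_\alpha$. If $\iota\ge n_c$, then

$$\boldsymbol\phi_{u,t}=P_\iota\mathbf x_\alpha, \tag{3}$$

where $P_\iota$ selects entries $\iota,\iota-1,\dots,\iota-n_c+1$.

### 4.2 Decoding

A *kernel* assigns a finitely supported probability distribution to each index. A *word* $Y$ on $X$ is a kernel from $A$ to $\mathbb R$. Its *agreement* with $\mathbf v\in\mathbb R^d$ is

$$\mathrm{agr}_\eta(Y,\mathbf v)=P\big(|y-\mathbf x_\alpha^\top\mathbf v|\le\eta\big),\qquad \alpha\text{ uniform},\quad y\sim Y(\cdot\,|\,\alpha).$$

Algorithm 2 turns a word $Y^+$ on $X^+$ into a word on $X$. For $h\in H_r$ and $\boldsymbol\zeta\in\mathbb R^r$, let $\mathrm{agr}^h(\boldsymbol\zeta)$ be the probability that $|y-\mathbf s^\top\boldsymbol\zeta/r|\le\eta$, where $\mathbf s$ is uniform on $G$ and $y\sim Y^+(\cdot\,|\,h,\mathbf s)$. Put $\tau=8rB\eta$.

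> **Algorithm 2: Reduce$(Y^+,\eta,q)$**
>
> 1. *Local fit.* For each $h$, enumerate the points $\boldsymbol\zeta$ that are the unique solution of $r$ equations $\mathbf s^\top\boldsymbol\zeta/r=y\pm\eta$, with $y$ in the support of $Y^+(\cdot\,|\,h,\mathbf s)$. Among those with $\mathrm{agr}^h(\boldsymbol\zeta)\ge q/2$, choose a maximal set $Z_h$ with pairwise $\ell_\infty$ distances above $\tau/2$. If there are none, set $Z_h=\{\mathbf 0\}$.
> 2. *Rounding.* Draw $\theta$ uniformly from $\{0,\dots,2r-1\}$ and let $\mathrm{cell}_\theta(x)=\lfloor(x-3\tau\theta)/(6r\tau)\rfloor$. Consider $h$ uniform on $H_r$, $\boldsymbol\zeta$ uniform on $Z_h$, and $b_j=\mathrm{cell}_\theta(\zeta_j)$. Let $\mathcal B_j(\alpha)$ list the values of $b_j$ that have probability at least $1/L$ given $\alpha_j(h)=\alpha$, padded to $L$ distinct integers. Let $\lambda_j$ be the position of $b_j$ in $\mathcal B_j(\alpha_j(h))$, or $1$ if it is absent. This defines a kernel from $H_r$ to $[L]^r$.
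> 3. *Completion.* For $j=r,\dots,2$, turn the kernel on $H_j\times A^{r-j}$ into one on $H_{j-1}\times A^{r-j+1}$ by applying Lemma 7 for each fixed element of $A^{r-j}$. With uniform indices, the final kernel defines a law $P$ of $(\alpha_1,\lambda_1,\dots,\alpha_r,\lambda_r)$.
> 4. *Conditioning.* Draw $J$ uniformly from $[r]$, and draw the first $J-1$ pairs from $P$. Define $Y(\cdot\,|\,\alpha)$ as the law of the midpoint of cell $\mathcal B_J(\alpha)[\lambda_J]$, given these pairs and $\alpha_J=\alpha$. If this condition has probability zero, use $\lambda_J=1$.
> 5. Return $Y$ and the tolerance $3r\tau$.

The procedure $\mathrm{Decode}(Y,\eta)$ applies Reduce at levels $K,\dots,1$. For the resulting word on $X_0$, it minimizes $\mathbb E|y-\mathbf x_\alpha^\top\mathbf v|$ by linear programming and returns a minimizer.

### 4.3 Computation of Candidates

The procedure $\mathrm{Candidates}(\mathcal G,\eta)$ runs through all $\widehat{\mathbf a}\in\mathcal G$ and all offsets $\iota\ge n_c$. It forms the deterministic word whose value at $\alpha$ is $y_t-\widehat{\mathbf a}^\top\boldsymbol\phi_{y,t}$, where $t$ corresponds to $(\alpha,\iota)$.

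For failure probability $\delta$, it runs Decode on this word $Cp^{-3}\ln(d|\mathcal G|/(p\delta))$ times with tolerance $2\eta$. Each result $\widehat{\mathbf v}$ gives a candidate $[\widehat{\mathbf a};P_\iota\widehat{\mathbf v}]$. When $n_a=0$, the set $\mathcal G$ contains only the empty vector.

## 5 Theoretical Results

The main results are Theorems 12, 13 and 16. All proofs are in the appendices.

### 5.1 Preliminary Results

The first lemma handles the bottom level. The next three handle Steps 1, 3 and 4 of Algorithm 2.

**Lemma 5.** If $N_0\ge Cd$, then with probability at least $1-Ce^{-N_0/C}$ the following holds for all words $Y$ on $X_0$. If $\mathrm{agr}_\eta(Y,\mathbf v)\ge24/25$, every minimizer $\widehat{\mathbf v}$ of the mean absolute residual satisfies $\|\widehat{\mathbf v}-\mathbf v\|\le13\eta$.

**Lemma 6.** In Step 1, $|Z_h|\le4/q$. Every $\boldsymbol\xi\in\mathbb R^r$ with $\mathrm{agr}^h(\boldsymbol\xi)\ge q/2$ is within $\ell_\infty$ distance $\tau$ of $Z_h$.

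**Lemma 7.** Let $U,V,\Sigma$ be finite sets. Let $(u_e,v_e)$, $e\in[M]$, be independent uniform draws from $U\times V$, where $M\ge200|\Sigma|^2(|U|+|V|)/\epsilon_0^2$. With probability at least $1-\exp(-|U|-|V|)$, the following holds. From any kernel $f$ from $[M]$ to $\Sigma$, one can compute in time $\mathrm{poly}(M)$ a kernel $\widetilde f$ from $U\times V$ to $\Sigma$ such that

$$\mathbb E_{u,v}\sum_{\lambda}\widetilde f(\lambda|u,v)\mathbf 1_{U_\lambda}(u)\mathbf 1_{V_\lambda}(v)\ \ge\ \mathbb E_e\sum_\lambda f(\lambda|e)\mathbf 1_{U_\lambda}(u_e)\mathbf 1_{V_\lambda}(v_e)-\epsilon_0$$

for all families of sets $U_\lambda\subset U$ and $V_\lambda\subset V$. Both averages are uniform.

**Lemma 8.** Let $P$ be a finitely supported law of $(\alpha_1,\lambda_1,\dots,\alpha_r,\lambda_r)$ under which the indices are uniform on $A^r$. Suppose that, for some functions $g_j$, the event $\{\lambda_j=g_j(\alpha_j)\ \forall j\}$ has probability at least $\beta\in(0,1)$. Draw $J$ and a prefix $z$ as in Step 4. Then with probability at least $\beta/2$,

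$$\frac1{|A|}\sum_{\alpha\in A}P\big(\lambda_J=g_J(\alpha)\,\big|\,z,\ \alpha_J=\alpha\big)\ge\beta^{4/r}.$$

### 5.2 Stable List Decoding

Call the design *good* if the event of Lemma 5 holds and the event of Lemma 7 holds, with $\Sigma=[L]^r$, for each of the samples $H_2,\dots,H_r$ at every level. Goodness does not depend on the data.

**Lemma 9.** At a level with parameter $q$ of a good design, suppose $\mathrm{agr}_\eta(Y^+,\mathbf v)\ge q$. With probability at least $q^2/(256r)$, Reduce returns a word with $\mathrm{agr}_{3r\tau}(Y,\mathbf v)\ge q^{1/4}$. Moreover, $3r\tau\le C\eta/q^2$.

**Theorem 10 (Stable List Decoding).** Let $p,\delta\in(0,1/2]$ and $N_0\ge C(d+\ln(1/\delta))$. The design $X$ for agreement $p$ has at most $N_0p^{-C}$ vectors and is good with probability at least $1-\delta$. If it is good, then:

(i) For any word $Y$, any $\eta>0$ and any $\delta'\in(0,1/2]$, run Decode $Cp^{-3}\ln(1/(p\delta'))$ times. With probability at least $1-\delta'$, every $\mathbf v$ with $\mathrm{agr}_\eta(Y,\mathbf v)\ge p$ is within $C\eta/p^3$ of an output. Each run takes time polynomial in the sizes of $X$ and $Y$.

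(ii) For every unit vector $\mathbf v$, fewer than $p|X|$ indices satisfy $|\mathbf x_\alpha^\top\mathbf v|\le p^6/C$.

### 5.3 Fitting and Global Convergence Results

Throughout this subsection the input comes from a good design. With the smallest permitted $N_0$, its period satisfies

$$T\le n_c\big(n_c+\ln(1/\delta)\big)\,p^{-C}.$$

The remaining probabilities refer only to the decoder's random choices.

**Theorem 11.** Take any window of $T$ samples with arbitrary outputs, and any $\eta>0$.

(i) With probability at least $1-\delta$, the output of $\mathrm{Candidates}(\mathcal G,\eta)$ has the following property. For every $\mathbf w=[\mathbf a;\mathbf c]$ with $|S_\eta(\mathbf w)|\ge pT$ and $\mathrm{dist}(\mathbf a,\mathcal G)\le\eta/\phi_{\max}$, it contains a vector $\widehat{\mathbf w}$ such that

$$\|\widehat{\mathbf w}-\mathbf w\|\le C\eta/p^3,\qquad S_\eta(\mathbf w)\subset S_{\Gamma\eta}(\widehat{\mathbf w}),\qquad \Gamma=C\sqrt{n_c}/p^3 .$$

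The running time is $|\mathcal G|\cdot\mathrm{poly}(T,\ln(|\mathcal G|/\delta))$.

(ii) Every set $S$ of at least $pT$ times satisfies $\max_{t\in S}|\mathbf c^\top\boldsymbol\phi_{u,t}|\ge p^6\|\mathbf c\|/C$ for all $\mathbf c$.

Part (i) gives a fitting guarantee that needs no excitation, separation or stability.

**Theorem 12 (Fitting).** Let Assumptions 1 and 2 hold. Take $\epsilon\in(0,1/2]$, $p=\epsilon/m$, and a positive $\eta\ge n_{\max}$. For every switching sequence, with probability at least $1-\delta$, one can compute $\lceil m\ln(1/\epsilon)\rceil$ vectors of norm at most $R+C\eta/p^3$ that together fit all but $2\epsilon T$ samples within $C\sqrt{n_c}\,(m/\epsilon)^3\eta$. The running time is

$$\big(1+n_aR\phi_{\max}/\eta\big)^{n_a}\cdot\mathrm{poly}\big(n,m,1/\epsilon,\ln(1/\delta)\big).$$

With excitation we recover the subsystems themselves, and the dependence of the running time on accuracy becomes polylogarithmic.

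**Theorem 13 (Global Convergence).** Let Assumptions 1–4 hold, and put

$$\rho_k=\Lambda\max(2^{-k}\eta_0,\,n_{\max}),\qquad \Lambda\le\frac{C\sqrt{n_c}}{\sigma}\Big(\frac m\pi\Big)^3 .$$

For every switching sequence, with probability at least $1-(k+1)\delta$, stage $k$ of Algorithm 1 satisfies the following.

(i) $|\mathcal W_k|\le m$. Each estimate is within $\rho_k$ of some $\mathbf w_i$, and each $\mathbf w_i$ is within $3\rho_k$ of some estimate.

(ii) If the $\mathbf w_i$ are more than $4\rho_k$ apart, the estimates correspond one-to-one to the subsystems, with errors at most $\rho_k$. The assignment is then correct at every time $t$ for which

$$\min_{j\ne z_t}|(\mathbf w_j-\mathbf w_{z_t})^\top\boldsymbol\phi_t|>2n_{\max}+2\rho_k\phi_{\max}.$$

Each stage takes time $(1+6n_a\Lambda\phi_{\max})^{n_a}\cdot\mathrm{poly}(n,m,1/\pi,k,\ln(1/\delta))$. If $n_a=0$, Assumption 4 holds automatically with $\sigma=p^6/C$.

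### 5.4 Hardness Results

In this subsection $k$ is a power of two that tends to infinity, and $Q=k^\kappa$ for a constant integer $\kappa\ge3$. Let $\chi$ be the discrete Gaussian of standard deviation about $3\sqrt k$, restricted to $[-k,k]$. For a secret $\mathbf s\sim\chi^k$, a Learning With Errors (LWE) sample is

$$(\mathbf g,\ b=\mathbf g^\top\mathbf s+e\bmod Q),\qquad \mathbf g\text{ uniform on }\{0,\dots,Q-1\}^k,\quad e\sim\chi .$$

**Assumption 14.** For every constant $\kappa$, no polynomial-time algorithm distinguishes polynomially many LWE samples from uniform pairs with constant advantage.

This is the standard LWE assumption [23] with a short secret [1]. It is used only in the next two theorems.

**Theorem 15 (White Noise).** Let Assumption 14 hold, and let the input be i.i.d. uniform on $[-1,1]$ or i.i.d. standard Gaussian. For every integer $\omega\ge1$ there is a random switched FIR system with causal switching, $n_c=k+1$, $m=O(k^4)$ and $n_{\max}\le k^{-\omega}$ that has the following property. For any polynomial $T\ge k^2$, no polynomial-time algorithm returns, with probability at least $1/2$, a list containing a vector within distance $1$ of every subsystem that is active at least $k^{-6}T$ times.

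With the designed input, Theorem 11 solves this same task in polynomial time for all such systems once $\omega\ge19$. The next theorem shows that no such remedy exists for a long autoregressive part.

**Theorem 16 (Every Input).** Let Assumption 14 hold. For every integer $\omega\ge1$ there is a random noise-free SARX system with

$$n_a=(\omega+2)k,\qquad n_c=2n_a+1,\qquad m\le k^5,\qquad \|\mathbf w_i\|\le2,\qquad \|\mathbf a_i\|_1\le\tfrac12,$$

whose switching sequence is independent of the input, and for which the following holds. Consider any polynomial-time procedure that chooses $|u_t|\le1$ in closed loop for $T\ge k^{\omega+4}$ steps. It cannot achieve either of these goals with probability at least $1/2$:

(i) Return a list containing a vector within $k^{-3}$ of every subsystem that is active at least $k^{-7}T$ times.

(ii) Keep $|u_t|\ge k^{-\omega}$ at least half of the time, and return at most $k^\omega$ vectors of norm at most $k^\omega$ that fit all but $T/k^2$ samples within $k^{-2\omega-4}$.

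Nevertheless, polynomially many samples under the input $u_t\equiv1$ determine the system within this family with high probability.

The bound on $\|\mathbf a_i\|_1$ makes these systems stable under arbitrary switching. The amplitude condition in (ii) excludes the zero input, for which fitting is trivial.

For $\omega\ge49$, Theorems 11(ii) and 12 achieve goal (ii) in time $2^{O(n_a\log n_a)}$, using $\epsilon=1/(2k^2)$ and a large enough $N_0$. Conversely, our reduction has polynomial overhead. So if LWE requires time $2^{\Omega(k)}$, every input requires time $2^{\Omega(n_a)}$.

## 6 Discussions and Extensions

### 6.1 Excitation with an Autoregressive Part

The regressor is the state of a switched linear system. For a horizon $\bar n\ge n$ it can be written as

$$\boldsymbol\phi_t=M_t\bar{\mathbf u}_t+\mathbf e_t,\qquad \bar{\mathbf u}_t=[u_{t-1},\dots,u_{t-\bar n}]^\top .$$

The reachability matrix $M_t$ depends only on the parameters and the switching sequence. The term $\mathbf e_t$ collects the noise and the older past. It is small when the system is uniformly exponentially stable, $\bar n$ is large and the noise is small. In this setting reachability implies Assumption 4.

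**Theorem 17.** Fix a switching sequence and a window before the input is drawn. Suppose that, on the window, the $n$ singular values of each $M_t$ lie in $[\gamma,1/\gamma]$ and $\|\mathbf e_t\|\le\gamma p^6/C$. Build the input with $\bar n$ and $p/2$ in place of $n_c$ and $p$, with

$$N_0\ge Cp^{-2}\big(\bar n\ln(\bar n/(\gamma p))+\ln(1/\delta)\big),$$

and concatenate the design vectors in uniformly random order. Then, with probability at least $1-2\delta$, the design is good and Assumption 4 holds with $\sigma=\gamma p^6/C$.

The guarantees of Theorems 11–13 also hold for this longer input, with running times polynomial in its period.

### 6.2 Online Operation and Outliers

A good design works for every window. The estimates can therefore be recomputed once per period, while incoming samples are assigned at cost $O(mn)$ each. Storage and amortized cost are those of one window. The estimates are computed from the window alone, so an earlier misassignment cannot corrupt them. In particular, the take-over of a candidate described in [10] does not occur.

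Theorem 11 places no condition on the samples outside $S_\eta(\mathbf w)$. It therefore also applies when most samples violate (1).

### 6.3 Limitations

The exponents are absolute but very large. The exponent of $1/p$ in the period is of order $r^2$. The algorithm establishes polynomial complexity and is not practical, so we report no simulations.

Theorem 16 is a converse to Theorem 12. We have not shown that its systems satisfy Assumption 4, so it does not settle the dependence on $n_a$ under that assumption.

## 7 Conclusions

With a suitable input, SARX systems of fixed autoregressive order can be fitted in polynomial time under arbitrary switching and bounded noise. Under excitation they can be identified with no initial estimate. Assuming LWE, white noise does not suffice, and no input gives polynomial-time fitting when the autoregressive order grows polynomially.

Three questions remain.

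- Is there an explicit input with small exponents and a recursive, Kaczmarz-type decoder [25]?
- Does hardness in $n_a$ persist for uniformly reachable systems whose switching is independent of the input?
- Can the error $C\eta/p^3$ in Theorem 10 be reduced to about $\eta/p$?

## Appendix A: Proofs for Preliminary Results in Section 5.1

### A.1 Proof for Lemma 5

With the stated probability, every unit vector $\boldsymbol\Delta$ satisfies

$$\big(\mathbb E_\alpha(\mathbf x_\alpha^\top\boldsymbol\Delta)^2\big)^{1/2}\le1.1,\qquad \mathbb E_\alpha|\mathbf x_\alpha^\top\boldsymbol\Delta|\ge0.6. \tag{4}$$

The first inequality is the standard norm bound for a matrix with independent isotropic sub-Gaussian rows [29, Theorem 4.6.1].

For the second, Khintchine's inequality shows that the population mean is at least $1/\sqrt2$. By sub-Gaussian concentration, the empirical mean for a fixed $\boldsymbol\Delta$ is at least $0.66$ except with probability $e^{-N_0/C}$. Take a union bound over a $0.05$-net of the sphere. The empirical mean is $1.1$-Lipschitz by the first inequality, which gives (4).

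Now let $\boldsymbol\Delta=\widehat{\mathbf v}-\mathbf v$, and let $F$ be the event $|y-\mathbf x_\alpha^\top\mathbf v|>\eta$, so that $P(F)\le1/25$. Optimality, the triangle inequality and Cauchy–Schwarz give

$$0\ge\mathbb E|y-\mathbf x_\alpha^\top\widehat{\mathbf v}|-\mathbb E|y-\mathbf x_\alpha^\top\mathbf v|\ge\mathbb E|\mathbf x_\alpha^\top\boldsymbol\Delta|-2\,\mathbb E\big[\mathbf 1_F|\mathbf x_\alpha^\top\boldsymbol\Delta|\big]-2\eta\ge0.16\|\boldsymbol\Delta\|-2\eta .$$

Hence $\|\boldsymbol\Delta\|\le13\eta$. ∎

### A.2 Proof for Lemma 6

Suppose $|\Delta_j|>\tau/2=4rB\eta$ for some $j$. With the other entries of $\mathbf s$ fixed, consecutive values of $s_j$ change $\mathbf s^\top\boldsymbol\Delta/r$ by more than $4\eta$. Therefore

$$\|\boldsymbol\Delta\|_\infty>\tau/2\quad\Longrightarrow\quad P_{\mathbf s}\big(|\mathbf s^\top\boldsymbol\Delta/r|\le2\eta\big)\le1/B. \tag{5}$$

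So the agreement events of two members of $Z_h$ intersect with probability at most $1/B$. If $Z_h$ had $k=\lceil4/q\rceil\le5/q$ members, the union of their events would have probability at least

$$\frac{kq}2-\frac{k^2}{2B}\ge2-\frac{25}{26}>1 .$$

This proves $|Z_h|\le4/q$.

Given $\boldsymbol\xi$, consider the polyhedron defined by all constraints $|y-\mathbf s^\top\boldsymbol\zeta/r|\le\eta$ that $\boldsymbol\xi$ satisfies. These constraints have total probability at least $q/2>1/B$. By (5), the polyhedron lies within $\tau/2$ of $\boldsymbol\xi$.

It is nonempty and bounded, so it has a vertex. Step 1 enumerates this vertex, and its agreement is at least $q/2$. By maximality the vertex is within $\tau/2$ of $Z_h$, so $\boldsymbol\xi$ is within $\tau$. ∎

### A.3 Proof for Lemma 7

Let $\mathcal K$ be the set of matrices $W(u,v)=\langle\mathbf p_u,\mathbf q_v\rangle$ with $\|\mathbf p_u\|,\|\mathbf q_v\|\le1$. This set is compact and convex, and it contains the indicator of every rectangle. Put $\nu=|U|+|V|$ and

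$$Z=\sup_{(W_\lambda)\in\mathcal K^\Sigma}\Big[\mathbb E_e\max_\lambda W_\lambda(u_e,v_e)-\mathbb E_{u,v}\max_\lambda W_\lambda(u,v)\Big].$$

We first bound $Z$ with standard properties of Rademacher averages [19]. By Grothendieck's inequality, the maximum of a linear form over $\mathcal K$ is at most twice its maximum over rank-one sign matrices. There are at most $2^\nu$ such matrices. Massart's lemma therefore bounds the Rademacher average of $\mathcal K$ by $2\sqrt{2\nu/M}$.

The identity $\max(x,y)=(x+y+|x-y|)/2$ and the contraction lemma show that the Rademacher average of a maximum of classes is at most the sum of their averages. Symmetrization now gives $\mathbb EZ\le4|\Sigma|\sqrt{2\nu/M}$.

Changing one draw changes $Z$ by at most $2/M$. By McDiarmid's inequality, with probability at least $1-\exp(-\nu)$,

$$Z\le5|\Sigma|\sqrt{2\nu/M}\le\epsilon_0/2 .$$

Assume this event, fix $f$, and define

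$$F(\widetilde f,W)=\mathbb E_e\sum_\lambda f(\lambda|e)W_\lambda(u_e,v_e)-\mathbb E_{u,v}\sum_\lambda\widetilde f(\lambda|u,v)W_\lambda(u,v).$$

For fixed $W\in\mathcal K^\Sigma$, the kernel that selects $\arg\max_\lambda W_\lambda(u,v)$ achieves $F\le Z$. Since $F$ is affine in each argument, the minimax theorem gives

$$\min_{\widetilde f}\max_W F(\widetilde f,W)\le\epsilon_0/2 .$$

The inner maximum is a sum of $|\Sigma|$ bounded semidefinite programs. Approximate solutions give approximate values and subgradients of a convex Lipschitz function of $\widetilde f$. The projected subgradient method on the product of simplices thus finds, in polynomial time, a rational $\widetilde f$ with $\max_WF\le\epsilon_0$. Taking $W_\lambda$ to be the indicator of $U_\lambda\times V_\lambda$ proves the claim. ∎

### A.4 Proof for Lemma 8

Let $P^*$ be $P$ conditioned on the event in the statement, so that $\mathrm{KL}(P^*\|P)\le\ln(1/\beta)$. For a prefix $z$ of length $j-1$, let $P_z$ be the law of $(\alpha,\lambda)$ with $\alpha$ uniform and $\lambda\sim P(\lambda_j\,|\,z,\alpha_j=\alpha)$. For $z$ in the support of $P^*$, define

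$$\begin{aligned}\mathcal D_j(z)&=\mathrm{KL}\big(P^*(\alpha_j,\lambda_j|z)\,\|\,P_z\big)\\&=\mathrm{KL}\big(P^*(\alpha_j|z)\,\|\,\mathrm{Unif}\big)+\mathbb E_{\alpha_j\sim P^*(\cdot|z)}\mathrm{KL}\big(P^*(\lambda_j|z,\alpha_j)\,\|\,P(\lambda_j|z,\alpha_j)\big).\end{aligned}$$

Average over $z\sim P^*$ and sum over $j$. Under $P^*$, the prefix is determined by $\alpha_1,\dots,\alpha_{j-1}$. So the first terms sum to the divergence between the index marginals of $P^*$ and $P$, which is at most $\ln(1/\beta)$. The second terms form part of the chain rule expansion of $\mathrm{KL}(P^*\|P)$, so they also sum to at most $\ln(1/\beta)$.

By Markov's inequality, $\mathcal D_J(z)\le(4/r)\ln(1/\beta)$ with probability at least $1/2$ when $J$ is uniform and $z\sim P^*$. Since $P\ge\beta P^*$, the same set of pairs $(J,z)$ has probability at least $\beta/2$ when $z\sim P$.

For such a pair, $P^*(\alpha_J,\lambda_J|z)$ is supported on the graph of $g_J$. The data processing inequality gives $P_z(\text{graph of }g_J)\ge e^{-\mathcal D_J(z)}\ge\beta^{4/r}$. ∎

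## Appendix B: Proofs for Stable List Decoding in Section 5.2

### B.1 Proof for Lemma 9

*Local fit.* Put $\xi_j(h)=\mathbf x_{\alpha_j(h)}^\top\mathbf v$. By (2), the average of $\mathrm{agr}^h(\boldsymbol\xi(h))$ over $h$ is at least $q$. So at least a fraction $q/2$ of the $h$ have local agreement at least $q/2$. By Lemma 6, for uniform $h$ and uniform $\boldsymbol\zeta\in Z_h$,

$$P\big(\|\boldsymbol\zeta-\boldsymbol\xi(h)\|_\infty\le\tau\big)\ge q^2/8 .$$

*Rounding.* The sets of breakpoints of the $2r$ maps $\mathrm{cell}_\theta$ partition $3\tau\mathbb Z$. An interval $[\xi_j-\tau,\xi_j+\tau]$ contains at most one point of $3\tau\mathbb Z$. So whenever $\|\boldsymbol\zeta-\boldsymbol\xi\|_\infty\le\tau$, at least $r$ values of $\theta$ round the two vectors identically. By averaging, some $\theta$ satisfies

$$P\big(b_j=\mathrm{cell}_\theta(\xi_j(h))\ \forall j\big)\ge q^2/16 .$$

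The algorithm draws this value with probability $1/(2r)$. Assume that it does.

Let $g_j(\alpha)$ be the position of $\mathrm{cell}_\theta(\mathbf x_\alpha^\top\mathbf v)$ in $\mathcal B_j(\alpha)$, or $0$ if it is absent. An absent value has conditional probability below $1/L$. Hence

$$P\big(\lambda_j=g_j(\alpha_j(h))\ \forall j\big)\ge q^2/16-r/L\ge q^2/32 .$$

*Completion.* At step $j$, fix $(\alpha_{j+1},\dots,\alpha_r)$ and $\boldsymbol\lambda\in[L]^r$. The pairs $(h,\alpha_j)\in H_{j-1}\times A$ for which $\lambda_i=g_i(\alpha_i)$ for all $i$ form a rectangle, possibly empty. So Lemma 7 applies, and after averaging over the fixed indices the step loses at most $\epsilon_0$. After $r-1$ steps the event has probability at least $\beta=q^2/64$ under $P$.

*Conditioning.* By Lemma 8, with probability at least $q^2/128$, the output word gives the correct cell with average probability at least $(q^2/64)^{1/512}$. This is at least $q^{1/4}$, because $q^{126}\le(24/25)^{126}<1/64$. The midpoint of the correct cell is within $3r\tau=24r^2B\eta$ of $\mathbf x_\alpha^\top\mathbf v$. Multiplying the two success probabilities finishes the proof. ∎

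### B.2 Proof for Theorem 10

We have $\prod_{\ell=1}^Kq_\ell\ge p^{4/3}$ and $4^K\le C\ln(1/p)$. Thus, for every constant $C_1$,

$$\prod_{\ell=1}^K\frac{C_1}{q_\ell^2}\le Cp^{-3}. \tag{6}$$

A $q$-lift multiplies the size by $D^{r-1}B^r\le(2/q)^C$, so $|X|\le N_0p^{-C}$. The successive sets $H_j$ at least double in size, starting from $N_0$. The failure probabilities in Lemmas 5 and 7 therefore sum to at most $Ce^{-N_0/C}\le\delta$.

Since $r$ is constant, every step of Reduce takes polynomial time. Its output has at most $L$ values per index. Step 3 produces probabilities of polynomial bit length afresh at each level, so bit lengths do not compound.

(i) Fix $\mathbf v$ with agreement at least $p$. Apply Lemma 9 at each level and then Lemma 5. By (6), one run returns a point within $\rho=C_2\eta/p^3$ of $\mathbf v$ with probability at least $p^3/C_2$, for an absolute constant $C_2$.

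Consider any set of such vectors with pairwise distances above $2\rho$. Their balls of radius $\rho$ are disjoint, and each has output probability at least $p^3/C_2$. Hence

$$\text{such a set has at most } C_2/p^3 \text{ elements.} \tag{7}$$

Take a maximal such set. With probability at least $1-\delta'$, the repeated runs hit all of its balls. Every vector with agreement at least $p$ is then within $3\rho$ of an output.

(ii) Suppose $|\mathbf x_\alpha^\top\mathbf v|\le\eta$ for at least $p|X|$ indices. Every point of the segment $[-\mathbf v,\mathbf v]$ then has agreement at least $p$ with the zero word. The segment contains at least $1/\rho$ points with pairwise distances above $2\rho$. By (7), $\eta\ge p^6/C_2^2$. ∎

## Appendix C: Proofs for Fitting and Global Convergence in Section 5.3

### C.1 Proof for Theorem 11

Fewer than $pT/2$ times have offset $\iota<n_c$. So any set of at least $pT$ times contains at least $p|X|/2$ times with one common offset $\iota\ge n_c$. Part (ii) follows from (3) and Theorem 10(ii), applied to the direction $P_\iota^\top\mathbf c$.

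For (i), choose this offset for the set $S_\eta(\mathbf w)$, and choose $\widehat{\mathbf a}\in\mathcal G$ within $\eta/\phi_{\max}$ of $\mathbf a$. On all of $S_\eta(\mathbf w)$,

$$|y_t-\widehat{\mathbf a}^\top\boldsymbol\phi_{y,t}-\mathbf c^\top\boldsymbol\phi_{u,t}|\le2\eta. \tag{8}$$

So $P_\iota^\top\mathbf c$ has agreement at least $p/2$ with the word for $(\widehat{\mathbf a},\iota)$. Apply Theorem 10(i) to all words with $\delta'=\delta/(d|\mathcal G|)$. It gives a candidate $[\widehat{\mathbf a};\widehat{\mathbf c}]$ with $\|\widehat{\mathbf c}-\mathbf c\|\le C\eta/p^3$.

The parameter bound follows because $\|\widehat{\mathbf a}-\mathbf a\|\le\eta$. The inclusion follows from (8) and $\|\boldsymbol\phi_{u,t}\|\le\sqrt{n_c}$. ∎

### C.2 Proof for Theorem 12

Let $\mathcal G$ be a cubic grid that covers $[-R,R]^{n_a}$ to distance $\eta/\phi_{\max}$. It needs at most $(1+n_aR\phi_{\max}/\eta)^{n_a}$ points. Compute the candidates and discard those of norm above $R+C\eta/p^3$.

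Subsystems that are active fewer than $pT$ times account for at most $\epsilon T$ samples. By Theorem 11, at most $m$ of the remaining candidates fit all other samples within $\Gamma\eta$.

Repeatedly select the candidate that fits the most samples not yet fitted. If $N$ samples remain, it fits at least $(N-\epsilon T)/m$ of them. So $N-\epsilon T$ shrinks by a factor $1-1/m$ at each selection while it is positive. After $\lceil m\ln(1/\epsilon)\rceil$ selections, $N\le2\epsilon T$. ∎

### C.3 Proof for Theorem 13

Note that $\rho_k=\Lambda\eta_k$. We show by induction that at stage $k$ every $\mathbf a_i$ is within $\eta_k/\phi_{\max}$ of $\mathcal G$. This holds for $k=0$ by the choice of $\eta_0$. Assume it at stage $k$, and assume the event of Theorem 11(i).

A kept vector $\widehat{\mathbf w}$ fits at least $\pi T$ samples, and at least $pT$ of them come from one subsystem $i$. On these samples $|(\widehat{\mathbf w}-\mathbf w_i)^\top\boldsymbol\phi_t|\le(\Gamma+1)\eta_k$. Assumption 4 gives $\|\widehat{\mathbf w}-\mathbf w_i\|\le\rho_k$. Two members of $\mathcal W_k$ cannot both be this close to the same $\mathbf w_i$, so $|\mathcal W_k|\le m$.

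Conversely, for each $i$, Theorem 11 gives a candidate that fits every sample of subsystem $i$. It is kept by Assumption 3, and it is within $\rho_k$ of $\mathbf w_i$ by the same argument. By maximality, $\mathbf w_i$ is within $3\rho_k$ of $\mathcal W_k$.

This proves (i) and the induction step. Since $\eta_k\le2\eta_{k+1}$, the next grid has at most $m(1+6n_a\Lambda\phi_{\max})^{n_a}$ points, which gives the running time.

For (ii), an estimate within $3\rho_k$ of $\mathbf w_i$ is within $\rho_k$ of some $\mathbf w_j$, and the separation forces $j=i$. At time $t$, the estimate of $\mathbf w_{z_t}$ has residual at most $n_{\max}+\rho_k\phi_{\max}$. Under the stated gap, every other estimate has a larger residual.

The claim for $n_a=0$ is Theorem 11(ii). ∎

## Appendix D: Proofs for Hardness Results in Section 5.4

We use two elementary facts about LWE.

First, a polynomial-size list that contains $\mathbf s$ with constant probability gives a distinguisher. Test each member on $k$ fresh samples, and accept if for some member all residuals modulo $Q$ are at most $k$ in absolute value. On uniform pairs, a given member passes with probability $((2k+1)/Q)^k$.

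Second, $O(k\log Q)$ samples determine $\mathbf s$ with high probability. For $\mathbf s'\not\equiv\mathbf s$, the value $\mathbf g^\top(\mathbf s-\mathbf s')$ is uniform on a subgroup of $\mathbb Z_Q$ that contains $Q/2$. So $\mathbf s'$ fails the residual test on each sample with probability at least $1/2$, and a union bound applies.

### D.1 Proof for Theorem 15

Take $\kappa=\omega+3$. Split the input into frames $(v_1,\dots,v_k,v_0)$, so that each frame is the regressor of the output that follows it. The subsystems are the zero subsystem and

$$y=k\sum_{i=1}^ks_iv_i-jv_0,\qquad j\in\mathbb Z,\quad |j|\le3k^4. \tag{9}$$

*Active frames.* Let $f$ be the input density. In both cases its total variation is at most $1$. For $v_0\in[1/2,1]$, put $\Delta=v_0/k$. On each cell $[I\Delta,(I+1)\Delta)\subset[-k,k]$, let $f_\Delta$ equal the infimum of $f$ on that cell, and let $f_\Delta=0$ elsewhere. Then $\int f_\Delta\ge1-2/k$ for large $k$.

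Mark each $v_i$, $i\ge1$, with probability $f_\Delta(v_i)/f(v_i)$. Call the frame *active* if $v_0\in[1/2,1]$ and all $k$ entries are marked. Frames are active independently, with probability bounded below by a constant.

In an active frame we can write

$$v_i=\Delta\Big(I_i+\frac{g_i+\xi_i}{Q}\Big),$$

where $I_i$ is an integer, $g_i$ is uniform on $\{0,\dots,Q-1\}$, and $\xi_i$ is uniform on $[0,1)$. These variables are independent given $v_0$, because $f_\Delta$ is constant on cells.

*Switching and noise.* After an active frame, draw $e\sim\chi$. Activate (9) with

$$j=\mathbf s^\top\mathbf I+\lfloor(\mathbf g^\top\mathbf s+e)/Q\rfloor,\qquad n_t=v_0(e-\mathbf s^\top\boldsymbol\xi)/Q .$$

Since $|I_i|\le2k^2$, we have $|j|\le3k^4$. Also $|n_t|\le2k^2/Q\le k^{-\omega}$. Substitution gives $y_t=v_0b/Q$, where $b=\mathbf g^\top\mathbf s+e\bmod Q$. At all other times, use the zero subsystem with zero noise.

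*Reduction.* The trajectory can be simulated without $\mathbf s$. Draw $v_0$ and the marks first. In an inactive frame, draw the entries from their conditional laws. In an active frame, draw $\mathbf I$ and $\boldsymbol\xi$, and take $(\mathbf g,b)$ from an LWE sample. All of this can be done to any polynomial number of bits with negligible statistical error.

With high probability there are $\Omega(T/k)$ active frames. So some subsystem in (9) is active $\Omega(T/k^5)\ge k^{-6}T$ times. Any vector within distance $1$ of it yields $\mathbf s$ after division by $k$ and rounding. This contradicts Assumption 14. ∎

### D.2 Proof for Theorem 16

*The system.* Take $\kappa=\omega+2$ and $\nu=\kappa k$. Write the entries of $\mathbf g$ in base $k$ as $g_i=\sum_{l=0}^{\kappa-1}\beta_{i,l}k^l$, and put $\vartheta_{i,l}=k^ls_i/Q\in[-1,1]$. Regard $\boldsymbol\beta$ and $\boldsymbol\vartheta$ as vectors of length $\nu$. With $j=\lfloor(\mathbf g^\top\mathbf s+e)/Q\rfloor$, we have

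$$b/Q=\boldsymbol\vartheta^\top\boldsymbol\beta+e/Q-j,\qquad |j|\le k^2+1. \tag{10}$$

Start from rest and split time into cycles of length $\nu+1$. The first cycle uses the zero subsystem. For each later cycle, draw a fresh pair $(\mathbf g,e)$ and a uniformly random time $t^*$ in the previous cycle. Put $U=u_{t^*}$.

At step $i\le\nu$ of the cycle, the active subsystem has a single input coefficient $\beta_i/k$, placed at the lag of $t^*$. Its output is $y_{(i)}=\beta_iU/k$. At the last step the active subsystem is

$$y=\frac1{2\nu}\Big(\sum_{i=1}^{\nu}\vartheta_iy_{(i)}+\frac{e/Q-j}{k}\,U\Big)=\frac{U}{2\nu k}\cdot\frac bQ, \tag{11}$$

where the second equality is (10).

Given $\mathbf s$, each subsystem is specified by a lag and a digit, or by a lag, $j$ and $e$. Hence $m=O(\kappa k^4)\le k^5$ for large $k$. The stated bounds on the orders and parameters are immediate, and $|y_t|\le1$.

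The switching sequence does not depend on the input. All outputs of a cycle are functions of $U$ and $(\mathbf g,b)$. So any closed-loop experiment can be simulated from LWE samples.

Under $u_t\equiv1$, the outputs reveal these samples. They determine $\mathbf s$, and $\mathbf s$ determines every subsystem. This proves the last claim of the theorem.

*Goal (i).* Some subsystem of the form (11) is active at least $k^{-7}T$ times. Its coefficients include $\vartheta_{i,\kappa-1}/(2\nu)=s_i/(2\kappa k^2)$. For large $k$, an estimate within $k^{-3}$ gives $\mathbf s$ by rounding. This contradicts Assumption 14.

*Goal (ii).* Let $M$ be the number of complete cycles and put $\eta'=k^{-2\omega-4}$. Call a cycle *large* if $|U|\ge k^{-\omega}$. Our distinguisher simulates the experiment. It accepts if the returned vectors obey the bounds on number and norm, and if they fit the last samples of at least $M/4$ large cycles within $\eta'$.

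Suppose first that the pairs are LWE samples. Given the past, the probability that a cycle is large equals the fraction of inputs of size at least $k^{-\omega}$ in the previous cycle. When the procedure achieves (ii), these probabilities sum to at least $M/2-2$. By Azuma's inequality there are then at least $M/3$ large cycles, outside an event of probability $o(1)$. At most $T/k^2\le M/12$ samples are not fitted. So the distinguisher accepts with probability at least $1/2-o(1)$.

Suppose now that the pairs are uniform. We still have $\|\boldsymbol\phi_t\|\le\sqrt n$. Rounding the returned vectors to an $(\eta'/\sqrt n)$-net of the ball of radius $k^\omega$ raises the tolerance to at most $2\eta'$. For large $k$, there are at most $\exp(k^{\omega+2})$ families of $k^\omega$ net points.

Fix one family. Given everything before it, the last output of a large cycle is uniform on $Q$ points with spacing at least $k^{-\omega-3}/Q$. The family fits it within $2\eta'$ with conditional probability at most

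$$k^\omega\big(4\eta'k^{\omega+3}+1/Q\big)\le5/k .$$

By Azuma's inequality, the family fits $M/4$ such outputs with probability at most $e^{-M/C}$. Since $M=\Omega(k^{\omega+3})$, a union bound over the families shows that the distinguisher accepts with probability $o(1)$. This contradicts Assumption 14. ∎

## Appendix E: Proof for Extension Result Theorem 17

The design is good with probability at least $1-\delta$. Fix a good design and put $N=|X|$. By Theorem 10(ii) there is $\sigma_0=p^6/C$ such that, for every unit vector, less than a fraction $p/4$ of the design has inner product at most $\sigma_0$ with it in absolute value. We choose the constant in the hypothesis so that $\|\mathbf e_t\|\le\gamma\sigma_0/4$.

Fix a unit vector $\mathbf v\in\mathbb R^n$. Call a time with offset $\iota\ge\bar n$ *bad* if $|\mathbf v^\top M_t\bar{\mathbf u}_t|\le\gamma\sigma_0$. The vector $M_t^\top\mathbf v$ is fixed and has norm at least $\gamma$, and the design vector used at time $t$ is uniform on $X$. So each such time is bad with probability below $p/4$.

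Exchanging two design vectors in the order changes the fraction of bad times by at most $2/N$. By Azuma's inequality for a uniform permutation, this fraction exceeds $p/2$ with probability at most $e^{-p^2N/C}$.

Take a union bound over a net of the sphere of radius $\gamma^2\sigma_0/(2\sqrt{\bar n})$. By the choice of $N_0\le N$, with probability at least $1-\delta$ no net point has more than $pT/2$ bad times.

Fewer than $pT/4$ times have offset below $\bar n$. So, for each net point, every set $S$ of at least $pT$ times contains a time with offset at least $\bar n$ that is not bad. Since $\|M_t\bar{\mathbf u}_t\|\le\sqrt{\bar n}/\gamma$, every unit vector $\mathbf v$ satisfies

$$\max_{t\in S}|\mathbf v^\top\boldsymbol\phi_t|\ge\gamma\sigma_0-\frac{\gamma\sigma_0}2-\frac{\gamma\sigma_0}4=\frac{\gamma\sigma_0}4 .$$

This is Assumption 4. ∎
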